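# Confidence Intervals for Stochastic Arithmetic: from Centered Normal Errors to Biased Sums of Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic arithmetic assesses a floating-point program by running it several times with random rounding errors. Sohier et al. turned such runs into a confidence bound on the number of significant bits. Their bound requires either a centered normal error, or a number of runs that grows without limit as the target probability $p$ approaches 1.

We replace centered normality by a weaker hypothesis: the error is an arbitrary constant plus a weighted sum of independent random signs, or a limit of such sums. This covers all normal laws and all biased sums of independent uniform perturbations. Under this hypothesis, any $n>\log_2(1/\alpha)$ runs give an explicit bound at confidence $1-\alpha$, for all $p$ at once. For $p>1/2$, no method gives an almost surely finite error bound with $n<\log_2(1/\alpha)$ runs. On centered normal data, the loss against the best possible estimator tends to zero when $p\to1$ and $n\to\infty$. The proof rests on a new sharp inequality for the Laplace transform of a squared sum of random signs.

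## 1 Introduction

A program instrumented with CESTAC [Vig04] or Monte Carlo Arithmetic (MCA) [SP97] returns a random result. From $n$ runs, one wants to announce, with confidence $1-\alpha$, a number of bits that a further run will get right with probability $p$.

Sohier, de Oliveira Castro, Févotte, Lathuilière, Petit and Jamond [S+18] solved this problem under the Centered Normality Hypothesis (CNH). Both parts of that hypothesis are restrictive. A few operations may dominate the error, so that no central limit theorem applies. Moreover, the runs are usually not centered on the IEEE-754 result, which is often the value to be validated. The distribution-free alternative of [S+18] is costly: at 95% confidence, it takes 299 runs for $p=0.99$ and 2995 runs for $p=0.999$.

This paper extends their result on significant bits to biased sums of random signs, with no restriction on the bias, the weights or the number of terms. At 95% confidence, five runs then suffice for every $p$. For $p=0.99$ and the tabulated sizes $n\ge8$, the safety margin exceeds the CNH margin by at most 0.36 bit.

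Section 2 reviews earlier work, and section 3 introduces the hypothesis and lists the results. Section 4 proves the exponential inequality and the confidence bound. Section 5 treats optimality, section 6 nonlinear programs, and section 7 the remaining limitations.

## 2 Background

Throughout, $G$ is a standard normal variable, $F$ is its distribution function, and $\bar F=1-F$. The $\varepsilon_j$ are equiprobable signs, and the $\xi_j$ are uniform on $(-\frac12,\frac12)$. All these variables are independent.

### 2.1 Bounds on significant bits

Theorem 1 of [S+18] states that the $k$-th bit of a centered normal error of standard deviation $\sigma$ is significant with probability $2F(2^{-k}/\sigma)-1$. A $\chi^2$ interval for $\sigma$ then gives the estimator

$$\hat s_{\rm cnh}=-\log_2\hat\sigma-\delta_{\rm cnh},\qquad \delta_{\rm cnh}=\tfrac12\log_2\frac{n-1}{\chi^2_{1-\alpha/2}}+\log_2F^{-1}\Big(\frac{1+p}2\Big).$$

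Without any hypothesis, [S+18] uses the largest of $n\ge\ln\alpha/\ln p$ observed errors. This is a tolerance limit in the sense of Wilks [Wil41]. Hanson and Koopmans [HK64] obtained tolerance limits from small samples for laws with increasing hazard rate, a shape condition that excludes the discrete errors allowed here.

### 2.2 Sums of random signs

Call $S=\sum_{j=1}^Na_j\varepsilon_j$ a *normalized sign sum* if $\sum a_j^2=1$. We use three published tail bounds.

- **(T1)** [BD15] A normalized sign sum satisfies $\mathbb P(S\ge x)\le3.179\,\bar F(x)$ for all $x$.
- **(T2)** [HTW23] A finite sum $W=\sum a_j\xi_j$ of variance 1 satisfies $\mathbb P(W\ge x)\le1.346\,\bar F(x)$ for $x>0$.
- **(T3)** [BGH01]; see also [BD15, (1.2)]. For $x\ge\sqrt3$ and $0\le a<1$,
$$\bar F\Big(\frac{x-a}{\sqrt{1-a^2}}\Big)+\bar F\Big(\frac{x+a}{\sqrt{1-a^2}}\Big)\le2\bar F(x).$$

These bounds assume that the scale is known. A confidence bound must also control the risk of underestimating it, that is, the lower tail of a sum of copies of $S^2$. The same question arises for random projections, where the usual tool is $\mathbb Ee^{-\lambda S^2}\le1-\lambda+\frac32\lambda^2$ [Ach03, GP24]. The right side is never below $5/6$, so it yields nothing with fewer than 17 runs at 95% confidence. Garivier and Pilliat [GP24] point out that the Gaussian value $(1+2\lambda)^{-1/2}$ is not an upper bound for general sub-Gaussian laws. Theorem 1 below gives the exact supremum for sign sums.

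Hollom and Portier [HP23] determined $\inf_S\mathbb P(|S|\ge x)$. Applied to an order statistic, their result would also give a finite bound from about $\log_2(1/\alpha)$ runs. On normal data, however, such a bound overestimates the scale by a factor that does not tend to 1 as $n$ grows.

## 3 Probabilistic accuracy beyond normality

### 3.1 Definitions

As in [S+18], $Z$ is the absolute or relative error of one run with respect to a reference. We observe independent copies $Z_1,\dots,Z_n$, with sample standard deviation $\hat\sigma$, and write

$$m^2=\mathbb EZ^2,\qquad\sigma^2=\operatorname{Var}Z,\qquad\hat m^2=\frac1n\sum_{i=1}^nZ_i^2 .$$

We always assume $m>0$ and $0<p,\alpha<1$.

**Definition 1.** An estimator $\hat s=\hat s(Z_1,\dots,Z_n)\in[-\infty,+\infty]$ is *sound* for $Z$ if, with probability at least $1-\alpha$ over the sample, a further independent run satisfies
$$\mathbb P\big(|Z|<2^{-\hat s}\mid Z_1,\dots,Z_n\big)\ge p.$$

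A sound estimator is thus a lower confidence bound for the number $s_{\rm sto}$ of significant bits defined in [S+18].

**Definition 2.** $Z$ satisfies the *Sign-Sum Hypothesis* (SSH) if it has the law of
$$b+a_0G+\sum_{j\ge1}a_j\varepsilon_j,\qquad b\in\mathbb R,\quad\sum_ja_j^2<\infty .$$
It has *uniform noise* if it has this form with $\xi_j$ in place of $\varepsilon_j$.

The constants $b$ and $a_j$ are unknown to the user. The following errors satisfy SSH.

- Normal errors, centered or not. They also have uniform noise.
- Errors with uniform noise, because $\sum_{k\ge2}2^{-k}\varepsilon_k$ is uniform on $(-\frac12,\frac12)$. This is the first-order model of MCA (see section 6).
- The CESTAC error of a recursive sum whose partial sums all stay in one binade. Each inexact addition contributes a constant plus or minus half a unit in the last place.
- The difference of two independent variables satisfying SSH.

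Finally, for $\tau>0$, put
$$\gamma(\tau)=\frac1{\sqrt{1+\tau}},\qquad\beta(\tau)=\frac{1+e^{-\tau}}2,\qquad\Lambda=\max(\gamma,\beta).$$

### 3.2 Summary of the results

**Under SSH**, Theorem 1 gives the sharp bound $\mathbb Ee^{-\tau Z^2/(2m^2)}\le\Lambda(\tau)$. Theorem 2 deduces that
$$\hat s_{\rm ssh}=-\log_2\hat m-\delta_{\rm ssh},\qquad\delta_{\rm ssh}=\tfrac12\log_2\frac1y+\log_2z\tag{1}$$
is sound whenever $n>\log_2(1/\alpha)$, where
$$y=\sup_{\tau>0}\frac2{n\tau}\ln\frac{\alpha}{\Lambda(\tau)^n},\qquad z=F^{-1}\Big(1-\frac{1-p}{2c}\Big),\qquad c=3.179.\tag{2}$$
For uniform noise and $p\ge0.9$, one may take $c=1.346$. A variant based on $\hat\sigma$ covers the case where the reference is the unknown mean of the runs.

**Concerning optimality**, Theorem 3 shows that the threshold $\log_2(1/\alpha)$ cannot be lowered when $p>1/2$. It also bounds what any estimator could gain by assuming CNH.

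**For nonlinear programs**, section 6 shows that the bound tolerates a small dependent remainder. This covers smooth straight-line programs under MCA, subject to conditions on the intermediate values and on the precisions.

## 4 Accuracy under the Sign-Sum Hypothesis

The centered part of $Z$ is symmetric, so multiplying $b$ by an independent sign does not change the law of $|Z|$. By truncation and the central limit theorem, it follows that
$$|Z|/m\ \text{ is a limit in law of variables }|S|,\text{ with }S\text{ a normalized sign sum.}\tag{3}$$
The bias is therefore just one more weight, possibly a dominant one.

### 4.1 A sharp exponential inequality

**Theorem 1.** *Under SSH, for every $\tau>0$,*
$$\mathbb E\exp\Big(-\frac{\tau Z^2}{2m^2}\Big)\le\max\Big\{\frac1{\sqrt{1+\tau}},\ \frac{1+e^{-\tau}}2\Big\}.$$
*The two terms cross at a single point $\tau_*=2.310\ldots$ Equality holds for $Z=G$ when $\tau\le\tau_*$, and for $Z=\varepsilon_1+\varepsilon_2$ when $\tau\ge\tau_*$.*

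The same two laws are extremal in Haagerup's sharp Khintchine inequality [Haa81]. We borrow from his proof the case distinction on the largest weight and the reduction to powers of the cosine in Step 3. Step 2 is an interpolation argument of Chebyshev–Markov type [KS66].

*Proof.* The equality cases are direct computations. By (3), it suffices to bound $L(\tau)=\mathbb Ee^{-\tau S^2/2}$ for a normalized sign sum with $a_1\ge\dots\ge a_N>0$.

**Step 1: comparing $\gamma$ and $\beta$.** Let $\mu_0=\tau/(2(1+e^\tau))$. For $0\le\kappa\le\frac23$, define
$$\begin{aligned}P_\kappa(\tau)&=(1+\tau)(1+e^\tau)^2\Big[\frac{\gamma^2}{\beta^2}-1-4\kappa\mu_0^2\Big]\\&=(3-\tau)e^{2\tau}-(1+\tau)(2e^\tau+1+\kappa\tau^2)\\&=(1-\kappa)\tau^2+\Big(\frac23-\kappa\Big)\tau^3+\frac{\tau^4}4+\frac{\tau^5}{30}-\sum_{k\ge6}\frac{2^{k-1}(k-6)+2(k+1)}{k!}\,\tau^k.\end{aligned}$$
Hence $P_\kappa(\tau)/\tau^5$ decreases strictly from $+\infty$ to $-\infty$. Taking $\kappa=0$ shows that $\gamma-\beta$ changes sign exactly once, from positive to negative.

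We have $P_0(5/2)<0$ and $P_{0.55}(2)=e^4-6e^2-9.6>0$. Therefore $2<\tau_*<5/2$, and
$$\gamma^2\ge\beta^2\,(1+2.2\,\mu_0^2)\qquad\text{for }0<\tau\le2.\tag{4}$$

**Step 2: if $L(\tau_0)\le\beta(\tau_0)$ for some $\tau_0>0$, then $L(\tau)\le\beta(\tau)$ for all $\tau>\tau_0$.** Let
$$\psi(x)=A+Bx+Ce^{-\tau_0x}-e^{-\tau x},\qquad C=\frac{1-(1+\tau)e^{-\tau}}{1-(1+\tau_0)e^{-\tau_0}}>0,$$
with $A$ and $B$ chosen so that $\psi(1)=\psi'(1)=0$. The value of $C$ ensures that $\psi(0)=0$.

The function $\psi''$ changes sign once, from negative to positive. By Rolle's theorem, it does so at some $x_*\in(0,1)$. On $[x_*,\infty)$, $\psi$ is convex with a double zero at 1, so it is nonnegative. On $[0,x_*]$, it is concave and nonnegative at both ends. Thus $\psi\ge0$ on $[0,\infty)$.

Taking the expectation of $\psi(S^2/2)$ gives
$$L(\tau)\le A+B/2+C\beta(\tau_0)=\beta(\tau),$$
where the equality is the identity $\psi(0)+\psi(1)=0$.

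**Step 3: the case $a_1^2\le\frac12$.** Fix $\tau\le5/2$, and set $J(\nu)=\mathbb E|\cos(\sqrt{\tau/\nu}\,G)|^\nu$. Since $e^{-\tau x^2/2}=\mathbb Ee^{i\sqrt\tau Gx}$, the weighted arithmetic–geometric mean inequality gives
$$L(\tau)=\mathbb E\prod_j\cos(a_j\sqrt\tau G)\le\sum_ja_j^2\,J(a_j^{-2}).$$
We claim that
$$J(\nu)\le(1-e^{2-\nu})\gamma+e^{2-\nu}\beta\qquad\text{for }\nu\ge2.\tag{5}$$
This gives $L\le\Lambda$ on $(0,5/2]$. Since $\Lambda(5/2)=\beta(5/2)$, Step 2 then covers all larger $\tau$.

To prove (5), let $\phi(u)=\sqrt{2/(\pi\tau)}\,e^{-u^2/(2\tau)}$ be the density of $\sqrt\tau|G|$. Separating the first arch of the cosine from the others gives $J(\nu)=\gamma-D(\nu)+H(\nu)$, where
$$H(\nu)=\int_{\pi\sqrt\nu/2}^\infty\Big|\cos\frac u{\sqrt\nu}\Big|^\nu\phi(u)\,du,\qquad D(\nu)=\int_0^\infty d_\nu(u)\phi(u)\,du,$$
$$d_\nu(u)=e^{-u^2/2}-\Big|\cos\frac u{\sqrt\nu}\Big|^\nu\,\mathbf 1_{u<\pi\sqrt\nu/2}.$$
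As $J(2)=\beta$, it suffices to show that $H(\nu)\le e^{2-\nu}H(2)$ and $D(\nu)\ge e^{2-\nu}D(2)$.

*The bound on $H$.* A change of variable gives
$$H(\nu)=\sqrt{\frac{2\nu}{\pi\tau}}\int_{\pi/2}^\infty f(x)^\nu\,dx,\qquad f(x)=|\cos x|\,e^{-x^2/(2\tau)}.$$
For $x\ge\pi/2$, we have $|\cos x|\le x-\pi/2\le e^{x-\pi/2-1}$. Hence $f(x)\le e^{\tau/2-\pi/2-1}\le e^{-5/4}$. Together with $\sqrt{\nu/2}\le e^{(\nu-2)/4}$, this proves the bound.

*The bound on $D$.* Fix $u>0$. The map $\nu\mapsto d_\nu(u)$ is continuous, and it is constant for $\nu\le4u^2/\pi^2$. For larger $\nu$, put $x=u/\sqrt\nu$ and $h(x)=-\ln\cos x-x^2/2>0$. Then
$$d_\nu(u)=e^{-u^2/2}\big(1-e^{-\nu h(x)}\big),\qquad\partial_\nu\ln d_\nu(u)=-\frac{xh'(x)/2-h(x)}{e^{\nu h(x)}-1}.$$
We want this derivative to be at least $-1$ for $\nu\ge2$. It is enough to prove
$$xh'(x)/2-h(x)\le e^{2h(x)}-1\qquad\text{for }0<x<\pi/2.\tag{6}$$

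For odd $k\ge1$, let $\omega_k=4x^2/(k^2\pi^2)$, so that $\cos x=\prod(1-\omega_k)$ and $\sum\omega_k=x^2/2$. With $h_0(\omega)=-\ln(1-\omega)-\omega\ge0$, we get
$$h=\sum h_0(\omega_k),\qquad\frac{xh'}2=\sum\frac{\omega_k^2}{1-\omega_k},\qquad e^{2h}-1\ge\sum\big(e^{2h_0(\omega_k)}-1\big).$$
So (6) holds provided that
$$q(\omega)=e^{2h_0(\omega)}-1+h_0(\omega)-\frac{\omega^2}{1-\omega}$$
is nonnegative on $[0,1)$. Now $q(0)=0$ and
$$q'(\omega)=\frac{\omega\,\big(2e^{-2\omega}-(1-\omega)\big)}{(1-\omega)^3}\ge0,$$
because $e^{1-2\omega}\ge2(1-\omega)$. This proves (6), and hence (5).

**Step 4: the case $a_1^2>\frac12$.** If $a_1=1$, then $L(\tau)=e^{-\tau/2}\le\beta(\tau)$. Otherwise write
$$S=\sqrt{1-v}\,\varepsilon_1+\sqrt v\,T,\qquad 0<v<\tfrac12,$$
where $T=\sum t_j\varepsilon_j$ is a normalized sign sum independent of $\varepsilon_1$. We show that $L(2)\le\beta(2)$ and that $L\le\gamma$ on $(0,2]$. By Step 2, this completes the proof.

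Let $V=T^2-1\ge-1$. We have $\mathbb ET^4=3-2\sum t_j^4$ and $\mathbb ET^6=15-30\sum t_j^4+16\sum t_j^6$. Since $\sum t_j^6\le\sum t_j^4$, it follows that
$$\mathbb EV=0,\qquad\mathbb EV^2=2-2\sum t_j^4\le2,\qquad\mathbb EV^3=8-24\sum t_j^4+16\sum t_j^6\le4\,\mathbb EV^2.\tag{7}$$

Put $\lambda=\tau/2\le1$ and $\zeta=2\lambda\sqrt{v(1-v)}\le\lambda$. Averaging over $\varepsilon_1$ and using the product formula for $\cosh$ gives
$$L(\tau)=e^{-\lambda}\,\mathbb E\Big[e^{-\lambda vV}\cosh\big(\zeta\sqrt{1+V}\big)\Big]=e^{-\lambda}\cosh\zeta\ \,\mathbb E\Big[e^{-\lambda vV}\prod_{k\text{ odd}}(1+\rho_kV)\Big],$$
where $\rho_k=4\zeta^2/(k^2\pi^2+4\zeta^2)\in(0,1)$. The inequalities $8\lambda^2v\le4\zeta^2\le4\lambda^2$ and the partial fraction expansion of $\tanh$ give
$$\rho_k\ge\frac{8\lambda^2v}{k^2\pi^2+4\lambda^2},\qquad\sum_{k\text{ odd}}\frac{8\lambda^2v}{k^2\pi^2+4\lambda^2}=v\lambda\tanh\lambda.\tag{8}$$

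Set $\rho=\rho_1$ and $\theta=\lambda v-\sum_{k\ge3}\rho_k$. Then $\theta>0$, because
$$\sum_{k\ge3}\rho_k\le\zeta^2\Big(\frac12-\frac4{\pi^2}\Big)\le0.4\,\lambda^2v.$$
Using $e^{-\lambda}\cosh\lambda=\beta(\tau)$, and $0<1+\rho_kV\le e^{\rho_kV}$ for $k\ge3$, we obtain
$$L(\tau)\le\beta(\tau)\,\mathbb Eg(V),\qquad g(x)=(1+\rho x)e^{-\theta x}.\tag{9}$$
Note that $g''(x)=\theta^2\rho\,(x-x_0)e^{-\theta x}$, where $x_0=2/\theta-1/\rho$.

*The value $\tau=2$.* By (8),
$$\sum_{k\ge3}\rho_k\ge v\Big(\tanh1-\frac8{\pi^2+4}\Big)\ge0.18\,v,$$
so $\theta\le0.82\,v$. Also $1/\rho=1+\pi^2/(4\zeta^2)\le1+\pi^2/(8v)$. Hence
$$x_0\ge\frac1v\Big(\frac2{0.82}-\frac{\pi^2}8\Big)-1\ge1.4>\frac43.$$
For every real $x$, we have $g''(x)\le K(x-x_0)$ with $K=\theta^2\rho e^{-\theta x_0}>0$. Integrating twice from 0 gives
$$g(x)\le1+g'(0)x+K\Big(\frac{x^3}6-\frac{x_0x^2}2\Big).$$
By (7), $\mathbb Eg(V)\le1+K(\frac23-\frac{x_0}2)\,\mathbb EV^2\le1$. Thus $L(2)\le\beta(2)$.

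*The range $0<\tau\le2$.* Let $\mu=\theta-\rho=-g'(0)$. By (8), $\mu\le v\lambda(1-\tanh\lambda)\le\mu_0$. Moreover $\mu_0\le\frac16$, because $1+e^\tau\ge2+\tau+\tau^2/2\ge3\tau$.

Suppose first that $\mu\le0$. The maximum of $g$ is then at $x_1=1/\theta-1/\rho\in[0,x_0)$. The function $g$ is concave up to $x_1$ and decreasing afterwards, so it lies below its nondecreasing tangent $1-\mu x$. Hence $\mathbb Eg(V)\le1$, and $L\le\beta\le\gamma$.

Suppose now that $\mu>0$. Since $(e^x-1-x)/x^2$ is increasing and $V\ge-1$,
$$g(V)\le e^{-\mu V}\le1-\mu V+(e^\mu-1-\mu)V^2 .$$
Therefore
$$\mathbb Eg(V)\le1+2(e^\mu-1-\mu)\le1+\frac{\mu^2}{1-\mu/3}\le1+\frac{18}{17}\mu_0^2\le\sqrt{1+2.2\,\mu_0^2},$$
where the last two steps use $\mu_0\le\frac16$. Inequalities (9) and (4) now give $L\le\gamma$. ∎

### 4.2 Significant bits

The next lemma is the counterpart of Theorem 1 of [S+18] when the scale is known. It follows directly from the bounds of section 2.2.

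**Lemma 1.** *Under SSH, $\mathbb P(|Z|\ge xm)\le2c\bar F(x)$ for all $x>0$, with $c=3.179$. For uniform noise and $x\ge\sqrt3$, the same holds with $c=1.346$.*

*Proof.* Since $\bar F$ is continuous, (T1) and (T2) pass to limits in law. The first claim follows from (3) and (T1).

The second claim is trivial if $\sigma=0$. Otherwise, (T2) gives
$$\mathbb P(|Z|\ge xm)\le c\bar F\Big(\frac{xm-|b|}\sigma\Big)+c\bar F\Big(\frac{xm+|b|}\sigma\Big).$$
As $m^2=b^2+\sigma^2$, we conclude by (T3) with $a=|b|/m$. ∎

We can now prove the main result.

**Theorem 2.** *Assume SSH, and define $y$ and $z$ by (2). If $Z$ has uniform noise and $p\ge0.9$, one may use $c=1.346$.*

*(a) If $n>\log_2(1/\alpha)$, then $y>0$, $\mathbb P(\hat m^2<ym^2)\le\alpha$, and $\hat s_{\rm ssh}$ is sound for $Z$.*

*(b) If $\sigma>0$ and $n>1+\log_2(1/\alpha)$, let*
$$y'=\sup_{\tau>0}\frac2{(n-1)\tau}\Big[\ln\alpha-\sum_{k=2}^n\ln\Lambda\Big(\frac{k-1}k\tau\Big)\Big].$$
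*Then $y'>0$, $\mathbb P(\hat\sigma^2<y'\sigma^2)\le\alpha$, and $-\log_2\hat\sigma-\log_2(z/\sqrt{y'})$ is sound for the centered error $Z-\mathbb EZ$.*

*In each case, a single event of probability at least $1-\alpha$ gives the guarantee for all admissible $p$.*

*Proof.* (a) As $\tau\to\infty$, $\Lambda(\tau)^n$ tends to $2^{-n}<\alpha$, so $y>0$. Let $y_\tau$ be the expression under the supremum in (2). By Markov's inequality and Theorem 1,
$$\mathbb P(\hat m^2\le y_\tau m^2)\le e^{n\tau y_\tau/2}\Lambda(\tau)^n=\alpha .$$
Letting $y_\tau$ approach its supremum gives $\mathbb P(\hat m^2<ym^2)\le\alpha$. This event does not depend on $p$. Outside it,
$$2^{-\hat s_{\rm ssh}}=z\hat m/\sqrt y\ge zm,$$
and Lemma 1 gives $\mathbb P(|Z|<zm)\ge p$.

(b) Let $\bar Z_k$ be the mean of the first $k$ samples. The usual updating formula for the variance reads
$$(n-1)\hat\sigma^2=\sum_{k=2}^n\frac{k-1}k\,(Z_k-\bar Z_{k-1})^2 .$$
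Given $Z_1,\dots,Z_{k-1}$, the variable $Z_k-\bar Z_{k-1}$ satisfies SSH and has second moment at least $\sigma^2$. Applying Theorem 1 conditionally, for $k=n,\dots,2$, gives
$$\mathbb E\exp\Big(-\frac{\tau(n-1)\hat\sigma^2}{2\sigma^2}\Big)\le\prod_{k=2}^n\Lambda\Big(\frac{k-1}k\tau\Big).$$
The product tends to $2^{1-n}<\alpha$ as $\tau\to\infty$. We conclude as in (a), applying Lemma 1 to $Z-\mathbb EZ$. ∎

*Remark.* If $n\ge4.01\ln(1/\alpha)$, then $y$ is the root in $(0,1)$ of
$$y-1-\ln y=\frac2n\ln\frac1\alpha.\tag{10}$$
Indeed, with $\gamma$ in place of $\Lambda$, the supremum in (2) equals this root and is attained at $\tau=1/y-1$. This point is at most $\tau_*$, because
$$\frac2{4.01}<\ln(1+\tau_*)-\frac{\tau_*}{1+\tau_*}=0.499\ldots$$
Thus $\Lambda=\gamma$ at the maximizer, while $\Lambda\ge\gamma$ everywhere. In this range, the Chernoff bound of the $\chi^2$ law holds unchanged under SSH.

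**Application.** For the Cramer example, [S+18] reports $n=10\,000$ runs with mean $1.99999999909$ and standard deviation $5.3427\times10^{-9}$. Take the IEEE result $1.9999999958366637$ as the reference. The relative error then has $-\log_2\hat m\approx28.25$. Under the uniform noise model, Theorem 2 certifies $26.8$ bits with $p=0.99$ and 95% confidence.

This reference lies $0.61$ standard deviation from the mean, so CNH does not apply. If used nonetheless, its formula would announce $27.1$ bits. A normal law with the reported moments violates that bound in about 2.3% of runs instead of 1%.

## 5 Optimality

Let $z_0=F^{-1}(\frac{1+p}2)$, and let $\chi$ be the lower $\alpha$-quantile of the $\chi^2$ law with $n$ degrees of freedom. For $n>\log_2(1/\alpha)$, put
$$\Delta=\log_2\frac z{z_0}+\frac12\log_2\frac\chi{ny}.$$

**Theorem 3.** *(a) Let $p>1/2$, and let $\hat s$ be sound for every law satisfying SSH. Then $\mathbb P(\hat s>-\infty)\le2^n\alpha$ under each of these laws.*

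*(b) Let $n>\log_2(1/\alpha)$, and let $\hat s$ be sound for every centered normal law. Suppose that $Z$ is centered normal, so that $s_{\rm sto}=-\log_2(z_0\sigma)$. Then, for every real $k<s_{\rm sto}$,*
$$\mathbb P(\hat s>k)\le\mathbb P(\hat s_{\rm ssh}+\Delta>k).$$
*If moreover $\alpha\le\frac12$ and $n\ge4.01\ln(1/\alpha)$, then*
$$\Delta\le\frac12\log_2\Big(1+\frac{2\ln c}{z_0^2}\Big)-\frac12\log_2\Big(1-2\sqrt{\frac{\ln(1/\alpha)}n}\Big).$$

In the sense of (b), assuming CNH is worth at most $\Delta$ bits. The bound on $\Delta$ tends to 0 when $p\to1$ and $n\to\infty$ with $\alpha$ fixed.

*Proof.* (a) Let $Z^\circ$ satisfy SSH, and fix $k\in\mathbb R$. With two further independent signs, $Z=Z^\circ+a(\varepsilon+\varepsilon')$ also satisfies SSH. As $a\to\infty$,
$$\limsup\mathbb P(|Z|<2^{-k})\le\tfrac12<p.$$
For large $a$, the event $\hat s\ge k$ is therefore a failure for $Z$. The added term vanishes in all $n$ runs with probability $2^{-n}$, so
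$$\alpha\ge2^{-n}\,\mathbb P\big(\hat s(Z_1^\circ,\dots,Z^\circ_n)\ge k\big).$$
Let $k\to-\infty$.

(b) Put $\sigma_1=2^{-k}/z_0>\sigma$. For the centered normal law of standard deviation $\sigma_1$, the event $\hat s>k$ is a failure, so its probability is at most $\alpha$. Under the same law, the event
$$\{\hat s_{\rm ssh}+\Delta>k\}=\Big\{\sum Z_i^2<\sigma_1^2\chi\Big\}$$
has probability exactly $\alpha$. It is a likelihood ratio region for $\sigma$ against $\sigma_1$, so the Neyman–Pearson lemma gives the comparison.

For the bound on $\Delta$, the function $e^{x^2/2}\bar F(x)$ is decreasing, which gives $z^2\le z_0^2+2\ln c$. The median of a $\chi^2$ law is below its mean, so $\chi\le n$. Finally, (10) and $y-1-\ln y\ge(1-y)^2/2$ give $y\ge1-2\sqrt{\ln(1/\alpha)/n}$. ∎

*Remark.* The obstruction in (a) disappears for uniform noise. Ball [Bal86] proved that hyperplane sections of the unit cube have volume at most $\sqrt2$. This bounds the density of a finite sum of uniforms by $1/(\sqrt6\sigma)$. That density is also symmetric and unimodal. Hence $P=\mathbb P(|Z|<r)$ satisfies $\sigma P\le\sqrt{2/3}\,r$ and $|b|P\le r$, and both bounds pass to limits in law. It follows that $P\le\sqrt{5/3}\,r/m$. For uniform noise, the estimator
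$$-\log_2\Big(z\sqrt{5/3}\;\alpha^{-1/n}\max_i|Z_i|\Big)$$
is therefore sound for every $n\ge1$.

## 6 Application to nonlinear programs

The error of a program is rarely an exact linear function of independent perturbations. A small remainder changes the shift only slightly.

**Proposition 1.** *Let $n>\log_2(1/\alpha)$ and $Z=Z^\circ+R$. Assume that $Z^\circ$ satisfies SSH with second moment $m_\circ^2>0$, and that $|R|\le\eta m_\circ$ with $\eta<\sqrt y$. The remainder $R$ may depend on $Z^\circ$. With $z$ chosen for $Z^\circ$ as in Theorem 2, the estimator*
$$-\log_2\hat m-\log_2\frac{z+\eta}{\sqrt y-\eta}\tag{11}$$
*is sound for $Z$.*

*Proof.* By Theorem 2 and the triangle inequality in $\mathbb R^n$, we have $\hat m\ge(\sqrt y-\eta)m_\circ$ with probability at least $1-\alpha$. By Lemma 1, $|Z|<(z+\eta)m_\circ$ with probability at least $p$. ∎

Consider now MCA at virtual precision $t$, in a host format of precision $t_0$ without underflow or overflow. The result $x\ne0$ of operation $j$ is replaced by $\operatorname{round}(x+2^{e_x-t}\xi_j)$, where $e_x=\lfloor\log_2|x|\rfloor+1$. A zero result is left unchanged.

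**Corollary 1.** *Fix a straight-line program and its input, and let $v_1,\dots,v_N$ be the exact results of its operations. Assume that:*

1. *each operation is $C^2$ near its exact operands;*
2. *no $|v_j|$ is a power of two;*
3. *the output has a nonzero derivative with respect to some $v_j\neq0$.*

*Let $n>\log_2(1/\alpha)$ and $0<\eta<\sqrt y$. Then there is $t_1$ such that (11) is sound whenever $t\ge t_1$ and $t_0\ge t+t_1$. This holds for every constant reference (nonzero for relative errors), and $c=1.346$ may be used if $p\ge0.9$.*

*Proof.* Near 0, the output $X$ is a $C^2$ function $\Phi$ of the errors $\delta_1,\dots,\delta_N$ added at the operations. By induction, every computed value is within $O(2^{-t})$ of its exact value, uniformly in the $\xi_j$.

If $v_j\ne0$, assumption 2 shows that the exponent does not change for large $t$, so $\delta_j=2^{e_{v_j}-t}\xi_j+O(2^{-t_0})$. If $v_j=0$, then $\delta_j=O(2^{-2t})$. Taylor's formula gives
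$$X=\Phi(0)+2^{-t}\sum_{v_j\neq0}2^{e_{v_j}}\,\partial_j\Phi(0)\,\xi_j+O(2^{-2t}+2^{-t_0}).$$
After subtracting the reference, the affine part has uniform noise. By assumption 3, its root mean square is at least a positive constant times $2^{-t}$, whatever the reference. The ratio of the remainder to this quantity is $O(2^{-t}+2^{t-t_0})$, which is at most $\eta$ for large $t_1$. Dividing by the reference leaves the ratio unchanged. Proposition 1 concludes the proof. ∎

## 7 Conclusion and Future Work

The confidence bound of [S+18] on significant bits extends from centered normal errors to all biased sums of random signs. In practice, the standard deviation is replaced by the root mean square error, and the shift is read from a different table. The required number of runs does not depend on $p$, and for $p>1/2$ its threshold is optimal.

Several limitations remain. At the tabulated parameters, the new shift is somewhat larger than $\delta_{\rm cnh}$. Theorem 1 is sharp for every $\tau$, but we do not claim that $\delta_{\rm ssh}$ is the smallest valid shift for given $n$ and $p$.

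SSH also remains a hypothesis. It excludes rare unstable branches and general dependence between rounding errors, for which the Bernoulli estimator of [S+18] is still the appropriate tool. Corollary 1 does not cover virtual precisions close to that of the host format, and its threshold $t_1$ depends on the program and its input.

Finally, we have not treated contributing bits beyond the significant ones. Since SSH allows $Z$ to be an arbitrary nonzero constant, they require a further assumption.

## References

[Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. System Sci.* 66, 2003.

[Bal86] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97:465–473, 1986.

[BD15] V. Bentkus and D. Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* 21:1231–1237, 2015.

[BGH01] S. Bobkov, F. Götze and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli* 7:439–451, 2001.

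[GP24] A. Garivier and E. Pilliat. On sparsity and sub-Gaussianity in the Johnson–Lindenstrauss lemma. arXiv:2409.06275, 2024.

[Haa81] U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.* 70:231–283, 1981.

[HK64] D. L. Hanson and L. H. Koopmans. Tolerance limits for the class of distributions with increasing hazard rates. *Ann. Math. Statist.* 35, 1964.

[HP23] L. Hollom and J. Portier. Tight lower bounds for anti-concentration of Rademacher sums and Tomaszewski's counterpart problem. Preprint, 2023.

[HTW23] X. He, T. Tkocz and K. Wyczesany. A sharp Gaussian tail bound for sums of uniforms. arXiv:2305.06235, 2023.

[KS66] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[S+18] D. Sohier, P. de Oliveira Castro, F. Févotte, B. Lathuilière, E. Petit and O. Jamond. Confidence intervals for stochastic arithmetic. arXiv:1807.09655, 2018.

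[SP97] D. Stott Parker. Monte Carlo arithmetic: exploiting randomness in floating-point arithmetic. Technical Report CSD-970002, UCLA, 1997.

[Vig04] J. Vignes. Discrete stochastic arithmetic for validating results of numerical software. *Numer. Algorithms* 37:377–390, 2004.

[Wil41] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12, 1941.

## Appendix A. Tabulated shifts

The table gives shifts in bits, rounded to two decimals, for $p=0.99$ and $1-\alpha=0.95$. The values of $\delta_{\rm cnh}$ come from [S+18], and the others from (1) and (2).

| $n$ | $y$ | $\delta_{\rm cnh}$ (centered normal) | $\delta_{\rm ssh}$ (uniform noise, any bias) | $\delta_{\rm ssh}$ (sign sums, any bias) |
|---:|---:|---:|---:|---:|
| 5 | 0.038 | 2.89 | 3.78 | 3.92 |
| 6 | 0.097 | 2.66 | 3.10 | 3.25 |
| 8 | 0.194 | 2.39 | 2.60 | 2.75 |
| 10 | 0.259 | 2.23 | 2.40 | 2.54 |
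| 15 | 0.350 | 2.02 | 2.18 | 2.32 |
| 30 | 0.494 | 1.79 | 1.93 | 2.07 |
| 100 | 0.693 | 1.58 | 1.69 | 1.83 |
| 1000 | 0.894 | 1.43 | 1.50 | 1.64 |
| 10000 | 0.966 | 1.39 | 1.45 | 1.59 |
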